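# Optimal Projections of Sparse Data: Sharp Bounds on the Mean Absolute Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the mean absolute deviation (MAD) of linearly projected data can be when the projection matrix is unrestricted. For independent $\{0,\mu\}$-binary entries that are nonzero with probability $p\le 1/12$ or $1/3\le p\le 1/2$, we determine the sharp dimension-free bound and all rows that attain it. Every such row has about $1/(2p)$ nonzero entries, all equal. For $p\le1/12$, these rows exceed the MAD of the dense Gaussian limit by more than 7.5%. We deduce a bound for arbitrary independent sparse entries of finite variance, with or without Gaussian noise. It is attained at infinitely many densities, and it tends to $\sqrt{2/e}$ standard deviations as the density vanishes. For binary data with $1/12<p<1/3$, it determines the optimum to within 3.1%.

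## 1 Introduction

Projection by sparse $\{0,\pm1\}$ matrices is an inexpensive way to reduce dimension (Achlioptas, 2003). A recent study (Anonymous, n.d.) assesses such matrices by the mean absolute deviation (MAD) of the projected data, which is the objective of L1-PCA (Kwak, 2008). It considers symmetric ternary data and rows containing $k$ random signs. For dense data, it shows that $k=1$ is best within this family. For sparse data, it shows that the MAD approaches its Gaussian value, $\sqrt{2/\pi}$ standard deviations, as $k$ grows.

These results leave open how much dispersion can be extracted from sparse data at all, and whether a sparse matrix can beat every real matrix of the same norm. In this paper, we optimize over all real matrices and drop the symmetry of the data. The extremal example turns out to be $\{0,\mu\}$-binary data. When its density $p$ is at most $1/12$, the best row simply adds about $1/(2p)$ coordinates. Sparsity and quantization of the matrix thus arise from the optimization without being imposed. The same holds for $1/3\le p\le1/2$, where the best row has one nonzero entry. From the binary case we derive a ceiling for all independent sparse data of finite variance, including the noisy ternary model of the earlier study.

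Sharp moment comparisons for weighted sums have mostly concerned symmetric variables. König et al. (1999) and Yu (2026) compare the first absolute moment of a sum of random signs with its Gaussian value. Havrilla & Tkocz (2020) give sharp lower bounds for symmetric variables with a large atom at zero. Mattner (2003) and Berend & Kontorovich (2013) allow asymmetry, but use equal weights. Our problem is also dual to maximizing the level-one Fourier weight of a Boolean function on the biased cube. The theorem of Friedgut et al. (2002) and its biased version (Nayar, 2013) describe almost linear functions, whereas our maximizers for small $p$ are not almost linear.

The closest work is a preprint of Li & Prokhorov (2024). They state that, at fixed variance, the MAD of a sum of $N$ i.i.d. terms is largest for a two-point law with an atom of mass $1/(2N)$. Letting $N\to\infty$ in that statement gives the constant $\sqrt{2/e}$ for infinitely divisible laws, so we claim no priority for this constant. For binary data, that route leads only to the bound of our Theorem 2. This bound exceeds the exact value in Theorem 1 at all but countably many densities, and it does not classify the maximizers. Our proofs use nothing from the preprint. (Its accompanying tail bound, Proposition 1 there, cannot hold as stated: it decays exponentially in $N$ under a variance assumption alone, while a single outlier can contribute probability of order $1/N$.)

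Our argument starts from the fixed-point equation of L1-PCA (Kwak, 2008). It uses the Fourier expansion of an absolute value, an idea of Latała & Oleszkiewicz (1994). It also weights coordinates by their variances, as in the zero-bias construction of Goldstein & Reinert (1997). A Bessel inequality shows that a maximizer is close to an equal-weight row. A conditional second-moment inequality then forces it to be exactly such a row.

## 2 Problem Formulation

We consider a projection $\boldsymbol z=\boldsymbol R\boldsymbol x$, with $\boldsymbol R\in\mathbb R^{m\times n}$, and seek the largest value of $\mathrm{MAD}(\boldsymbol z)=\mathbb E\|\boldsymbol z-\mathbb E\boldsymbol z\|_1$.

**Notation.** Bold letters denote vectors and matrices, and $t_+=\max(t,0)$. Here $p$ refers to the probability of a *nonzero* entry, and $q=1-p$. All proofs are in Appendix A.

### 2.1 Projection matrices

We allow every real matrix with $\|\boldsymbol R\|_F^2=n$. The sparse sign matrices of the earlier study have this norm.

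**Definition 1** ($k$-flat row). A vector $\boldsymbol a\in\mathbb R^n$ is *$k$-flat* if it has exactly $k$ nonzero entries and these entries are equal.

### 2.2 Sparse data

**Binary data.** We write $x_i\sim\mathcal B(\mu,p)$ if $x_i=\mu>0$ with probability $p$, and $x_i=0$ otherwise. Such data arise when features are thresholded on one side.

**General data and Gaussian noise.** We say that $\boldsymbol x$ has *density at most $p$* if its entries are independent, have finite variances, and satisfy $\Pr(x_i\ne0)\le p$. The entries need not be symmetric or identically distributed. We also consider $\boldsymbol x+\boldsymbol g$, where $\boldsymbol g$ is an independent Gaussian vector, possibly zero.

### 2.3 Mean absolute deviation

For a nonconstant random variable $Z$ of finite variance, let
$$\rho(Z)=\frac{\mathbb E|Z-\mathbb EZ|}{\sqrt{\operatorname{Var}Z}}.$$
If the entries of $\boldsymbol x$ are i.i.d. with variance $\sigma^2$, summing over rows and applying Cauchy–Schwarz gives
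$$\max_{\|\boldsymbol R\|_F^2=n}\mathrm{MAD}(\boldsymbol R\boldsymbol x)=\sigma\sqrt{mn}\,\max_{\boldsymbol a\ne0}\rho(\boldsymbol a^\top\boldsymbol x).\tag{1}$$
It therefore suffices to study one row. For a random matrix, our bounds apply to each realization.

## 3 Theoretical Results

### 3.1 Sparse binary data

**Theorem 1.** Let $p\in(0,1/12]\cup[1/3,1/2]$, and let $\boldsymbol x$ have i.i.d. entries $x_i\sim\mathcal B(\mu,p)$. For every $n$ and every nonzero $\boldsymbol a\in\mathbb R^n$,
$$\rho(\boldsymbol a^\top\boldsymbol x)\le\rho_*(p):=\max_{k\in\mathbb N}2\sqrt{kp\,q^{2k-1}}.\tag{2}$$
Moreover:

(P1) Equality holds if and only if $\boldsymbol a$ is $k$-flat with
$$\frac1{p(2-p)}-1\le k\le\frac1{p(2-p)}.\tag{3}$$

(P2) For $p\le1/12$ we have $\rho_*(p)>\sqrt{2/e}$, and $\rho_*(p)\to\sqrt{2/e}$ as $p\to0$.

**Regarding P1:** Once $n\ge k$, mixed signs or unequal magnitudes within a row are strictly suboptimal. If $mk\le n$, optimal rows can be given disjoint supports. They are then orthogonal, so they also solve the population L1-PCA problem.

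**Regarding P2:** Dense sign rows and Gaussian rows have $\rho\to\sqrt{2/\pi}$ as $n\to\infty$, by the central limit theorem. For $p\le 1/12$, the optimal sparse rows improve on this by a factor greater than $\sqrt{\pi/e}>1.075$.

**Boolean functions.** Take $\mu=1$. For $f:\{0,1\}^n\to[-1,1]$, the level-one weight $\sum_i\operatorname{Cov}(f,x_i)^2/(pq)$ is the maximum of $(\mathbb EfZ)^2$ over centered linear forms $Z$ of unit variance. For the densities in Theorem 1 it is therefore at most $\rho_*(p)^2$. The $\pm1$-valued OR of $k$ variables, with $k$ as in (3), attains this value.

### 3.2 General sparse data with Gaussian noise

**Theorem 2.** Let $0<p<1$, let $\boldsymbol x$ have density at most $p$, and let $\boldsymbol g$ be independent Gaussian noise. Every nonconstant projection satisfies
$$\rho\big(\boldsymbol a^\top(\boldsymbol x+\boldsymbol g)\big)\le\bar\rho(p):=\sqrt{\frac2e\cdot\frac{p}{q\log(1/q)}}.\tag{4}$$
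For each $k\in\mathbb N$, equality holds at $p=1-e^{-1/(2k)}$ for noiseless $\mathcal B(\mu,p)$ data and a $k$-flat row. For every $p\le1/3$, we have $\bar\rho(p)\le1.031\,\rho_*(p)$.

Flat rows achieve $\rho_*(p)$ on binary data, so (4) is within 3.1% of the best possible bound for every $p\le1/3$. As $p\to0$, the largest possible gain over the Gaussian value, across all such data and all matrices, tends to exactly $\sqrt{\pi/e}$.

## 4 Numerical Values

The table evaluates (2)–(4). For comparison, the Gaussian value is $0.7979$.

| Density $p$ | Row sparsity $k$ | $\rho_*(p)$ | $\bar\rho(p)$ | Flat row proved optimal |
|---|---|---|---|---|
| 0.01 | 50 | 0.8599 | 0.8599 | yes |
| 0.02 | 25 | 0.8621 | 0.8621 | yes |
| 0.05 | 10 | 0.8687 | 0.8689 | yes |
| 1/12 | 6 | 0.8764 | 0.8768 | yes |
| 0.2 | 2 | 0.9051 | 0.9079 | no |
| 1/3 | 1 | 0.9428 | 0.9525 | yes |

## 5 Conclusion

For binary data of density at most $1/12$, or between $1/3$ and $1/2$, sparse equal-weight rows maximize the MAD among all real rows, provided the dimension accommodates them. They also determine the limiting ceiling for general independent sparse data. We conjecture that (2) holds throughout $1/12<p<1/3$. In that interval we have proved it only at the four densities $1-e^{-1/(2k)}$, $2\le k\le5$, and elsewhere up to a factor $1.031$. Our results concern dispersion and make no claim about classification accuracy.

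## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. System Sci.*, 66, 2003.

Anonymous. The sparse matrix-based random projection: A mean absolute deviation analysis for sparse ternary data. Manuscript, n.d.

D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 83, 2013.

E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 29, 2002.

L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 7, 1997.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2020.

H. König, C. Schütt, and N. Tomczak-Jaegermann. Projection constants of symmetric spaces and variants of Khintchine's inequality. *J. Reine Angew. Math.*, 511, 1999.

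N. Kwak. Principal component analysis based on L1-norm maximization. *IEEE Trans. Pattern Anal. Mach. Intell.*, 30, 2008.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 109, 1994.

Z. Li and A. Prokhorov. Improved semi-parametric bounds for tail probability and expected loss: Theory and applications. arXiv:2404.02400, 2024.

L. Mattner. Mean absolute deviations of sample means and minimally concentrated binomials. *Ann. Probab.*, 31, 2003.

P. Nayar. FKN theorem on the biased cube. arXiv:1311.3179, 2013.

L. Yu. A sharp small-coefficient variant of Khintchine's inequality and the sharp $\pi/2$ theorem. arXiv:2608.29703, 2026.

## A Proofs for Theorems 1 and 2

### A.1 Structure of a maximizer

Take $\mu=1$ and $p\le1/2$. Put $r=p/q$ and $y_i=(p-x_i)/q\in\{r,-1\}$. Then
$$\mathbb Ey_i=0,\qquad y_i^2=r-(1-r)y_i.\tag{5}$$
For $Z=\sum_ia_iy_i$ we have $\rho(\boldsymbol a^\top\boldsymbol x)^2=4(\mathbb EZ_+)^2/\mathbb EZ^2$. Fix $n$ and define
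$$W=\max_{\boldsymbol a\ne0}\frac{(\mathbb EZ_+)^2}{\mathbb EZ^2},\qquad W_*=\max_{k\in\mathbb N}krq^{2k}=\frac{\rho_*(p)^2}{4}.$$
Comparing consecutive terms shows that $W_*$ is attained exactly under (3). For a $k$-flat row, the event that all $k$ entries of $\boldsymbol x$ vanish shows that the ratio is at least $krq^{2k}$.

To prove (2) and P1, it thus suffices to **assume $W\ge W_*$** and show that any maximizer $\boldsymbol a$ is $k$-flat with $W=krq^{2k}$.

Scale $\boldsymbol a$ so that $\mathbb EZ^2=\mathbb EZ_+=W$. It then maximizes $2\mathbb EZ_+-\mathbb EZ^2$ on $\mathbb R^n$. The convex function $\mathbb EZ_+$ is touched from above at $\boldsymbol a$ by a quadratic, so it is differentiable there, with gradient $r\boldsymbol a$. Hence $Z$ never vanishes, and $\mathbb E[y_i;Z>0]=ra_i$.

Let $A=\{Z>0\}$ and $u=\Pr(A)$. Replacing $\boldsymbol a$ by $-\boldsymbol a$ if necessary, assume $u\ge1/2$. Write $\mathbb E_A$ for expectation given $A$, and set
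$$w=1/u,\quad h_i=a_i/u,\quad Y=\sum_ih_iy_i,\quad S=r\sum_ih_i^2,\quad V=\mathbb E_A(Y-S)^2.$$
Then
$$\mathbb E_Ay_i=rh_i,\qquad \mathbb E_AY=\mathbb EY^2=S,\qquad W=u^2S.\tag{6}$$
Applying $y_i\le r$ on $A$ and on its complement gives $|h_i|\le1$. Bessel's inequality for $1_A$ gives $1+S\le w\le2$.

Put $\epsilon_i=1-h_i$ and $Y_i=Y-h_iy_i$. For $h_i\neq0$, let $P_i$ be the event that $Y_i$ lies between $-rh_i$ and $h_i$. This is the event that $x_i$ decides the sign of $Y$. Define
$$\xi_i=\mathbb E[Y_i\mid P_i],\qquad d_i=S-rh_i-\xi_i,\qquad \nu_i=\epsilon_i-d_i.$$
We write $\langle c\rangle=\sum_{h_i\ne0}rh_i^2c_i$, so that $\langle1\rangle=S$. We omit the index $i$ on scalars when it is clear.

**Lemma 1.** Let $h=h_i\ne0$.

(a) $\Pr(P_i)=u|h|/q$, and
$$\mathbb E_A[y_iY_i]=rh\xi,\qquad \mathbb E_A[y_i(Y-S)]=rh\nu,\qquad \mathbb E_A[y_iY_iY]=rh\gamma,$$
where $\gamma\ge S-(\xi+rh)(h-\xi)$. In particular, $V=\langle\nu\rangle$.

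(b) $0\le(S-d)/h\le\frac12+r$.

(c) If $h>0$, then $hd^2\le\epsilon V$ and
$$\mathbb E_A[x_i(1+Y-S)^2]\le p(V+\epsilon^2-r\epsilon h^2).\tag{7}$$
Inequality (7) also holds when $h=0$.

*Proof.* (a) Given $Y_i$, the mean of $y_i1_A$ is $p\operatorname{sgn}(h)1_{P_i}$. Together with (6), this gives $\Pr(P_i)$ and shows that
$$\mathbb E_A[y_if(Y_i)]=rh\,\mathbb E[f(Y_i)\mid P_i]$$
for every $f$. Expand $Y=Y_i+hy_i$, and use (5) and $\mathbb E_AY_i=S-rh^2$. This yields the three identities, with
$$\gamma=S-\mathbb E[(Y_i+rh)(h-Y_i)\mid P_i].$$
Jensen's inequality gives the bound on $\gamma$. Multiplying the second identity by $h_i$ and summing gives $V=\langle\nu\rangle$.

(b) The lower bound follows from the range of $Y_i$ on $P_i$. Setting $a_i=0$ cannot increase $2\mathbb EZ_+-\mathbb EZ^2$, so
$$\mathbb EY_+-\mathbb E(Y_i)_+\ge urh^2/2.$$
Given $Y_i$, this Jensen gap is the same for the positive and negative parts. It vanishes outside $P_i$ and is at most $p|h-Y_i|$ on $P_i$. Its mean is therefore at most $urh(h-\xi)$. Thus $\xi/h\le1/2$, which is the upper bound.

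(c) The event $A$ is the disjoint union of $P_i\cap\{x_i=0\}$ and $C=\{Y_i>h\}$. Given $A$, these have probabilities $h$ and $\epsilon$. On the first, $Y-S$ has conditional mean $-d$. Hence $\mathbb E_A[Y_i-S;C]=hd$.

With $M=\mathbb E_A[(Y_i-S)^2;C]$, Cauchy–Schwarz gives
$$V\ge hd^2+M+r\epsilon h^2,\qquad \epsilon M\ge h^2d^2.$$
These imply $\epsilon V\ge hd^2$. The left side of (7) equals
$$p\,\mathbb E_A[(\epsilon+Y_i-S)^2;C]=p(\epsilon^3+2\epsilon hd+M).$$
Insert the upper bound on $M$ and use $2\epsilon d-d^2\le\epsilon^2$. For $h=0$, (7) follows from independence. ∎

We will use the quadratic form $T=\sum_{i<j}h_ih_jy_iy_j=\frac12\sum_ih_iy_iY_i$. It is orthogonal to constants and to every $y_i$, and
$$\mathbb ET^2=\tfrac12\big(S^2-r\langle h^2\rangle\big).$$

**Lemma 2.** For every $\omega\ge0$, we have $w\ge L+\Gamma V+\langle Q\rangle$, where
$$L=1+S+\tfrac12S(S-r),\qquad \Gamma=1+\omega(1+S-r)-\omega^2w,$$
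$$Q=\epsilon\big(\omega-1+\omega r(1-d)+\tfrac r2\epsilon\big)+\omega^2\nu^2-\omega\nu d.$$

*Proof.* Let $F=1_A(1+\omega(Y-S))$. By (6) and Lemma 1(a),
$$\mathbb EF=u,\qquad \mathbb EF^2=u(1+\omega^2V),\qquad \mathbb EFy_i=urh_i(1+\omega\nu_i),$$
and $2\mathbb EFT=u\langle\xi+\omega(\gamma-S\xi)\rangle$. Orthogonality gives
$$\mathbb EF^2\ge(\mathbb EF)^2+\frac1r\sum_i(\mathbb EFy_i)^2+2u\,\mathbb EFT-u^2\,\mathbb ET^2.$$
Substituting $\xi=S-rh-d$ in the bound on $\gamma$ gives $\gamma-S\xi\ge S\nu+d-\nu d+rhd$. Dividing by $u^2$, we obtain
$$w(1+\omega^2V)\ge L+\omega(2+S)V+\big\langle\omega^2\nu^2-\omega\nu d+(\omega-1+\omega rh)d+\tfrac r2\epsilon^2\big\rangle.$$
Finally, use $\langle\nu\rangle=V$ and
$$(\omega-1+\omega rh)d=(\omega-1+\omega r)(\epsilon-\nu)-\omega r\epsilon d.\qquad∎$$

### A.2 Proof of Theorem 1 for $p\le1/12$

Now $r\le1/11$. All decimals below are exact. Define
$$D=\langle\min(\epsilon,1)\rangle,\qquad D_0=0.14-0.4r.$$
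Our goal is to show that $D=0$. Then every nonzero $h_i$ equals $1$, and (6) shows that $A$ is the event that the corresponding $k$ entries of $\boldsymbol x$ vanish. Thus $\boldsymbol a$ is $k$-flat and $W=krq^{2k}$, as required.

**Step 1: Preliminary bounds and P2.** Put $\lambda=\log(1+r)$. Then
$$2eW_*=\frac r\lambda\max_{s\in2\lambda\mathbb N}se^{1-s}.\tag{8}$$
Some admissible $s$ satisfies $|s-1|\le\lambda$, and for this $s$ we have $se^{1-s}\ge(1-\lambda)e^\lambda\ge1-r^2/2$. Also $r/\lambda\ge\sqrt{1+r}$. Therefore
$$r/\lambda\ge2eW_*\ge\sqrt{1+r}\,(1-r^2/2)\ge(1-r/5)^{-2}.$$
The last inequality holds at $r=0$ and $r=0.1$, and the logarithm of the ratio of its two sides is concave. This proves P2.

Since $w^2=S/W\le S/W_*$ and $4\cdot0.9062\cdot1.5>2e$, we also get
$$1+S\le w\le\sqrt{2eS}\,(1-r/5)\le w_1:=(0.9062+1.5S)(1-r/5).$$
In particular $(1+S)^2\le2eS$, so $0.32\le S\le1$.

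**Step 2: $S<0.76$ and $D\le D_0$.** Let $1.2\le\omega\le1.42$, and put $c_0=\omega-1+\omega r(1-S)$. We first bound $Q$ for each coordinate.

Suppose $h>0$. The quadratic form $\omega^2\nu^2-\omega\nu d+0.19d(\nu+d)$ is nonnegative, because $(\omega-0.19)^2\le0.76\omega^2$. As $\nu+d=\epsilon$ and $d\le S$,
$$Q\ge\epsilon(c_0-0.19S).\tag{9}$$

Suppose $h=-\eta<0$. Lemma 1(b) gives $S\le d\le S+(\frac12+r)\eta$. Moreover, $\omega(\frac12+r)\eta\le\eta\le\epsilon/2$ and $\omega^2\nu^2-\omega\nu d\ge-d^2/4$. Hence
$$Q\ge(1+\eta)c_0-\tfrac14\big(S+(\tfrac12+r)\eta\big)^2.$$
By concavity in $\eta\in[0,1]$,
$$Q\ge\min\big\{c_0-\tfrac14S^2,\ 2c_0-\tfrac14(S+\tfrac12+r)^2\big\}.\tag{10}$$

*Case 1: $S\ge0.76$.* Take $\omega=1.2$. Since $w\le2$, we have $\Gamma>0$. The right side of (9) is nonnegative. Both expressions in (10) are at least $0.75-S$: they are concave in each variable, and the inequality holds at the four corners of $[0.76,1]\times[0,0.1]$. Lemma 2 now gives $w\ge1+1.7S-S^2/2>2$, a contradiction.

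*Case 2: $S<0.76$.* Take $\omega=1.545-0.4S-0.25r\in[1.2,1.42]$. By (9) and (10), $Q\ge\min(c_1,c_2)\min(\epsilon,1)$, where
$$c_1=0.545-0.59S+r(0.95-1.2S)>0,\qquad c_2=1-1.1S-S^2/4>0.$$
Furthermore,
$$1/\omega\ge(2.6-\omega)/1.69\ge v:=0.624+0.236S+0.147r.$$
Each expression in the following table is concave in $r$. The other two columns give lower bounds at the endpoints.

| Expression | $r=0$ | $r=0.1$ |
|---|---|---|
| $v(v+1+S-r)-w_1$ | $0.107-0.346S+0.291S^2$ | $0.094-0.318S+0.291S^2$ |
| $c_1D_0+L-w_1$ | $0.1701-0.5826S+0.5S^2$ | $0.1759-0.591S+0.5S^2$ |
| $c_2D_0+L-w_1$ | $0.2338-0.654S+0.465S^2$ | $0.2119-0.63S+0.475S^2$ |

All six quadratics have negative discriminant, so all three expressions are positive. The first row gives $\Gamma\ge0$. Lemma 2 and the other two rows then give
$$\min(c_1,c_2)D\le w_1-L\le\min(c_1,c_2)D_0.$$

**Step 3: A lower bound on $V$.** We claim that
$$V\Big(\frac54+\frac{3D}{4S}\Big)\ge(1-S)D.\tag{11}$$

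If $1/2\le h<1$, Lemma 1(c) gives
$$d-S\epsilon\le\frac{d^2}{4S\epsilon}\le\frac V{4Sh}.$$
If $0<h<1/2$, then $d\le S$, so $(1-d/S)(1-h-hd/S)\ge0$. Expanding gives
$$d-S\epsilon\le hd^2/S\le\epsilon V/S.$$
In both cases $d-S\epsilon\le(1+3\epsilon)V/(4S)$.

If $h=1$, then $d=0$ by Lemma 1(c). If $h<0$, then $\nu\ge1-S$ by Lemma 1(b). Thus in every case
$$\nu\ge(1-S)\min(\epsilon,1)-\frac{1+3\min(\epsilon,1)}{4S}\,V.$$
Applying $\langle\cdot\rangle$ proves (11).

**Step 4: An upper bound on $V$.** We claim that
$$(1-S)V\le DD_0.\tag{12}$$
Let $H=\sum_ih_i^2$, $k=\lceil H\rceil$, $t=k-H$, and $b=1-pt\ge q$.

The assumption $W\ge W_*$ gives $jw^2\le Hq^{-2j}$ for $j=k-1$ and $j=k$. Averaging these with weights $t$ and $1-t$ gives
$$(q^kw)^2\le1-t+tq^2=b^2+p^2t(1-t).$$
Consequently,
$$q^kw\le b+\frac{p^2}{2b}t(1-t).\tag{13}$$

Append independent coordinates of weight zero, if necessary, so that at least $k$ weights are nonnegative. Let $B$ index the $k$ largest weights, and put
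$$s=\sum_B\epsilon_i,\qquad s_2=\sum_B\epsilon_i^2,\qquad s_3=\sum_B\epsilon_ih_i^2,\qquad\delta=D/r.$$
Since $\epsilon+h^2\ge3/4$, we have $s_2+s_3\ge3s/4$.

The numbers $h_i^2$ lie in $[0,1]$ and sum to $k-t$. The sum $\delta=\sum_i h_i^2\min(\epsilon_i,1)$ can only decrease if this mass is moved to the smallest values of $\min(\epsilon_i,1)$. Hence
$$\delta\ge s-t\max_B\epsilon_i\ge\max\{s-t,\ (1-t)s\}.\tag{14}$$

Let $O$ be the event that $x_i=0$ for all $i\in B$. By (6), $\mathbb E_Ax_i=p\epsilon_i$, so $q^kw\ge\Pr(O\mid A)\ge1-ps$. With (13), this yields
$$t-s\le\tfrac r2t(1-t).\tag{15}$$

Next, independence gives
$$K:=\mathbb E[(1+Y-S)^2\mid O]=1+rt-rs_2+r^2(s-t)^2.$$
By (14), $r|s-t|\le\max(D,r)\le0.14$, so $K\le1.12$. Using $1_O\ge1-\sum_Bx_i$ and (7), we get
$$q^kwK\ge\mathbb E_A[(1+Y-S)^2;O]\ge1+(1-kp)V-ps_2+prs_3.$$

Combine this with (13), and use the identities $b(1+rt)=1+prt(1-t)$ and $br-p=pr(1-t)$. The result is
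$$(1-kp)V\le br^2(s-t)^2+pr(1-t)\Big[t\Big(1+\frac{qK}{2b}\Big)-s_2-s_3\Big].$$
Since $1-kp=b-qS\ge b(1-S)$ and $p/b\le r$, it follows that
$$(1-S)V\le r^2J,\qquad J:=(s-t)^2+(1-t)(1.56t-0.75s)_+.$$

We bound $J$ using (14).

- If $s\ge2.08t$, then $J=(s-t)^2\le\delta^2$.
- If $t\le s<2.08t$ and $s\ge1$, then $1-t\le s-t\le\delta$. Thus $J\le\delta(0.25s+0.56t)\le1.08\delta$.
- If $t\le s<2.08t$ and $s<1$, then $J\le(1-t)(0.25s+0.56t)\le\delta$.
- If $s<t$, then (15) gives $t\le1.05s$ and $(t-s)^2\le0.01(1-t)s$. Thus $J\le(1-t)s\le\delta$.

Therefore $(1-S)V\le D\max(D,1.08r)\le DD_0$, which proves (12).

**Step 5: $D=0$.** Suppose $D>0$. Then (11) and (12) give
$$(1-S)^2\le D_0\Big(\frac54+\frac{3D_0}{4S}\Big).\tag{16}$$

If $S\le1/2$, the left side is at least $0.25$ and the right side is below $0.23$.

If $1/2\le S\le0.53+0.9r$, the left side minus the right side is at least
$$(0.47-0.9r)^2-D_0(1.25+1.5D_0)=0.0165-0.178r+0.57r^2>0.$$

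Both ranges contradict (16), so $0.53+0.9r<S<0.76$. Consider the largest weight, which satisfies $h\ge1-D/S>0.73$. By Lemma 1(b),
$$d\ge(S-\tfrac12-r)+\epsilon/2>0.$$
Lemma 1(c) then forces $\epsilon>0$ and gives $V\ge hd^2/\epsilon\ge2h(S-\frac12-r)$. By (12),
$$1.46\,(S-\tfrac12-r)(1-S)\le D_0^2.$$
The left side is concave in $S$. At $S=0.76$ it exceeds $0.05>D_0^2$. At $S=0.53+0.9r$ it exceeds $D_0^2$ by
$$0.000986+0.00396r-0.0286r^2>0.$$
This contradiction shows that $D=0$. ∎

### A.3 Proof of Theorem 1 for $1/3\le p\le1/2$

Here $W\ge W_*=pq\ge2/9$. Put $I_i=u|h_i|/q$, so that $W=pq\sum_iI_i^2$.

Suppose that every $I_i\le1/2$. Lemma 1(a) gives $u^2\gamma_i\ge W-I_i^2/4\ge W-1/16$. Let $\kappa=\mathbb EY_+^2/S$. We have
$$\mathbb EY_+=uS,\qquad\mathbb EY_+Y=\kappa S,\qquad\mathbb EY_+T=\tfrac u2\langle\gamma\rangle,\qquad\mathbb ET^2\le S^2/2.$$
Bessel's inequality for $Y_+$ against $1$, $Y$ and $T$ gives
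$$\frac14\ge\kappa(1-\kappa)\ge W+\frac{(W-1/16)^2}{2W}>\frac14,$$
which is impossible. Hence some $I_i=1-\alpha$ with $0\le\alpha<1/2$.

Average $1_A$ over $x_i$. After replacing the result by its complement if necessary, we obtain a function $f$ that equals $p$ with probability $1-\alpha$ and otherwise lies in $\{0,1\}$. Put $\beta=\mathbb Ef-p\le q\alpha$. A direct calculation gives
$$\operatorname{Var}f=pq\alpha+(q-p)\beta-\beta^2.$$
Bessel's inequality in the remaining coordinates now yields
$$W\le pq(1-\alpha)^2+\operatorname{Var}f=pq-pq\alpha(1-\alpha)+(q-p)\beta-\beta^2.$$

Suppose $\alpha>0$. If $\beta\le0$, the right side is less than $pq$. The same holds if $\beta>0$, because $\beta/q\le\alpha<1/2$ and $p\ge1/3$ imply
$$pq\alpha(1-\alpha)\ge p\beta-r\beta^2>(q-p)\beta-\beta^2.$$
Since $W\ge pq$, we conclude that $\alpha=0$. Thus $A$ depends only on $x_i$. By (6), $\boldsymbol a$ is $1$-flat and $W=pq$. ∎

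### A.4 Proof of Theorem 2

**Poisson limit.** Consider a linear combination of finitely many independent Poisson variables, with means $\lambda_j$. Replace each by a $\mathrm{Bin}(\lfloor\lambda_j/p'\rfloor,p')$ variable and let $p'\to0$. The laws, means and variances converge, so Theorem 1 and Fatou's lemma give
$$\mathbb E|C-\mathbb EC|\le\sqrt{2/e}\,\sqrt{\operatorname{Var}C}\tag{17}$$
for every such combination $C$.

Approximating the jumps in $L^2$ extends (17) to all compound Poisson variables of finite variance. It also holds after adding an independent Gaussian variable, since a centered Gaussian is a limit of centered, rescaled Poisson variables of the same variance.

**Coupling.** We use a variant of the classical comparison with an accompanying compound Poisson law. Fix an entry $x$, and write $\theta=\Pr(x\ne0)=1-e^{-\lambda}$. We may assume $\theta>0$.

Let $N$ be Poisson with mean $\lambda$. Independently, let $\zeta_1,\zeta_2,\ldots$ be i.i.d. with the law of $x$ given $x\ne0$, and denote their mean by $\bar\zeta$. Realize $x$ as $\zeta_11_{N\ge1}$, and put
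$$C=\sum_{j\le N}\big(\zeta_j-\bar\zeta+\theta\bar\zeta/\lambda\big).$$
Since $\mathbb E[N\mid N\ge1]=\lambda/\theta$, we have $\mathbb E[C\mid x]=x$. Moreover,
$$\operatorname{Var}C=\lambda\operatorname{Var}\zeta_1+\theta^2\bar\zeta^2/\lambda,\qquad \operatorname{Var}x=\theta\operatorname{Var}\zeta_1+\theta(1-\theta)\bar\zeta^2.$$
The inequality $\lambda^2\le(e^\lambda-1)(1-e^{-\lambda})$ therefore gives
$$\operatorname{Var}C\le\frac{e^\lambda-1}{\lambda}\operatorname{Var}x\le\frac{p}{q\log(1/q)}\operatorname{Var}x.$$

Construct these variables $C_i$ independently for all entries. By conditional Jensen, the MAD of $\boldsymbol a^\top(\boldsymbol x+\boldsymbol g)$ is at most that of $\sum_ia_iC_i+\boldsymbol a^\top\boldsymbol g$. Applying (17), and noting that the variance factor above is at least $1$, proves (4).

**Sharpness.** Identity (8) holds for every $p$, with $\lambda=\log(1/q)$. It says that
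$$\rho_*(p)^2/\bar\rho(p)^2=\max_{s\in2\lambda\mathbb N}se^{1-s}.$$
At $\lambda=1/(2k)$, the term $s=1$ is available and corresponds to a $k$-flat row, so equality holds in (4).

If $p\le1/3$, some $s\in2\lambda\mathbb N$ lies in $[\log2,2\log2]$. For this $s$,
$$se^{1-s}\ge\tfrac e2\log2>1.031^{-2},$$
which proves the last assertion. ∎
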